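# Non-Rigid Designators in Lightweight Temporal Free Description Logics: A Dichotomy and a Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressions such as 'the doctor on duty' refer to different objects at different times. These *non-rigid* names and definite descriptions make temporal description logics with Boolean connectives undecidable. We classify two families of lightweight logics with non-rigid designators, interpreted over the natural numbers with constant domains and time-varying roles.

The first family extends temporal $\mathcal{ELIO}$, with descriptions and the universal role, by a finite set of LTL formulas, used as positively occurring constraints on objects. Satisfiability is ExpSpace-complete if all these formulas are *convex*, that is, preserved under intersections of models, and undecidable otherwise. The upper bound comes from a general theorem on convex Horn monodic specifications with equality.

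The second family extends core temporal *DL-Lite* (with nominals and future and past next and box operators, but without number restrictions or role inclusions) by a finite set of Boolean constraints. Satisfiability under global ontologies is in ExpSpace if all constraints are Horn, Ackermann-complete if all are Krom but not all Horn, and undecidable otherwise. The middle case is inter-reducible with Petri net reachability.

## 1 Introduction

A *non-rigid designator* is a term whose referent depends on the state of evaluation. The description 'the head of the ward' picks out one person this year, another the next, and nobody while the post is vacant. *Free* description logics (DLs) admit such descriptions, together with names that may fail to denote [2].

Artale and Mazzullo [1] introduced temporal free DLs with non-rigid designators and proved the one based on $\mathcal{ALCO}_u$ undecidable. They asked whether weakening the DL component, for instance to temporal *DL-Lite*, restores decidability while keeping a real interaction between time and designation.

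Later results have been largely negative. With constant domains and global ontologies, all the temporal $\mathcal{ALCO}$-based fragments studied in [3] are undecidable. Decidability is regained there only with expanding domains on finite traces, or with the next operator alone and no ontology; see [4] for first-order versions. The underlying obstacle is that a flexible constant can move objects into and out of a set one at a time, and so operate a counter [5, 6]. Indeed, the validities of monodic first-order temporal logic with equality are not recursively enumerable [7], although the monodic packed fragment, which cannot say that a predicate is a singleton, is decidable [8].

In this paper, we answer the question of [1] and locate the border of decidability in two families of logics. Throughout, time is $(\mathbb N,<)$, domains are constant and roles may vary over time.

(i) We extend temporal $\mathcal{ELIO}^\iota_u$ with positively occurring constraints taken from a finite set $\Theta$ of LTL formulas. Satisfiability is ExpSpace-complete if every member of $\Theta$ is convex, and undecidable otherwise (Theorem 2). The lower bound holds with one rigid name, so in the convex case non-rigidity does not raise the complexity.

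(ii) The upper bound follows from a first-order result. For a Horn sentence with equality that holds at all times, combined with a convex temporal condition on objects, satisfiability reduces to finitely many classical satisfiability tests (Theorem 1).

(iii) We extend core temporal *DL-Lite*, with nominals and without number restrictions or role inclusions, by a finite set of Boolean constraints. Reasoning is in ExpSpace in the Horn case, Ackermann-complete in the remaining Krom case, and undecidable in all others (Theorem 3). For comparison, without nominals and over $\mathbb Z$, the Krom and Boolean logics are in NP and PSpace, respectively [9].

The positive results rest on two lemmas. Under convexity, histories of objects can be cut until only boundedly many objects must be re-identified across any instant (Lemma 3). With Krom constraints there is no such bound, but an anonymous object can be set aside and resumed later, like a token in a Petri net (Lemma 7).

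Several ingredients come from earlier work. We use quasimodels [11]. Our use of direct powers is related to the stable infiniteness of convex theories [12] and to the duplication of objects in canonical models for $\mathcal{ELO}^\iota_u$ [2]. Lemma 6 generalises the simulation of disjunction by $\Diamond$ in temporal $\mathcal{EL}$ [10]. Lemma 9 is a form of the emptiness test for data $\omega$-automata [13].

Section 2 defines the logics, and Section 3 illustrates them. Section 4 proves the first-order theorem and the dichotomy, while Section 5 proves the trichotomy. Section 6 discusses open problems.

## 2 Lightweight Temporal Free Description Logics

### 2.1 Syntax and semantics

We take the temporal language of [1], with inverse roles and past operators. For concept names $A$, role names $r$ and individual names $a$, *terms*, *roles* and *concepts* are given by
$$\tau::=a\mid\iota C,\qquad s::=r\mid r^-\mid u,$$
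$$C::=\top\mid\bot\mid A\mid\{\tau\}\mid\neg C\mid C\sqcap C\mid\exists s.C\mid C\,\mathcal U\,C\mid C\,\mathcal S\,C .$$
*Formulas* are built from *concept inclusions* (CIs) $C\sqsubseteq D$ using $\neg,\wedge,\mathcal U,\mathcal S$. Until and since are strict. We write $\bigcirc C=\bot\,\mathcal U\,C$, $\Diamond C=\top\,\mathcal U\,C$, $\Box C=\neg\Diamond\neg C$ and $\Box^+C=C\sqcap\Box C$. The past operators $\bigcirc^-,\Diamond^-,\Box^-$ are defined in the same way from $\mathcal S$. These abbreviations also apply to formulas.

A *trace* is a sequence $(\mathcal I_t)_{t\in\mathbb N}$ of DL interpretations over one non-empty domain $\Delta$. The universal role $u$ is always $\Delta\times\Delta$. Each $\mathcal I_t$ is a partial function on individual names, and different instants may interpret every symbol differently. The description $\iota C$ denotes $d$ at $t$ if $C^{\mathcal I_t}=\{d\}$, and does not denote if $C^{\mathcal I_t}$ is not a singleton. The nominal $\{\tau\}$ contains just the value of $\tau$, and is empty if there is none. Temporal operators on concepts are evaluated along the history of each object. A formula is *satisfiable* if it holds at instant $0$ of some trace.

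**Remark 1.** The global CI $\top\sqsubseteq\exists u.\{a\}$ makes $a$ denote at all times, and the global equivalence $\{a\}\equiv\bigcirc\{a\}$ makes it rigid. Both are available in all our fragments. In our lower bounds, all names can be taken to denote at all times. Hence the results also hold for total interpretations.

### 2.2 Fragments and satisfiability problems

*Conjunctive concepts* are built from $\top,\bot,A,\{a\}$ by the constructors
$$\{\iota C\},\quad C\sqcap D,\quad\exists s.C,\quad\bigcirc C,\quad\bigcirc^-C,\quad\Box C,\quad\Box^-C,$$
which we treat as primitive. Let $\Theta$ be a finite set of propositional LTL formulas $\theta(p_1,\dots,p_k)$, possibly with past operators. A formula of $\mathcal{TELIO}^\iota_u(\Theta)$ may contain two kinds of CIs, where $C,D,C_i$ are conjunctive:

- *plain* CIs $C\sqsubseteq D$, in any position;
- *constraints* $C\sqsubseteq\theta(C_1,\dots,C_k)$ with $\theta\in\Theta$, under an even number of negations.

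**Definition 1.** Let $v\cap w$ be the pointwise intersection of two infinite words of sets of atoms. An LTL formula $\theta$ is *convex* if $v,t\models\theta$ and $w,t\models\theta$ imply $v\cap w,t\models\theta$, for all $v,w,t$.

Convexity is decidable, since it amounts to the validity of $\Box^+(\theta(\bar p)\wedge\theta(\bar q)\to\theta(p_1\wedge q_1,\dots,p_k\wedge q_k))$. A Boolean formula is *Horn* (*Krom*) if it is equivalent to a conjunction of clauses with at most one positive literal (at most two literals). As is well known, the convex Boolean formulas are exactly the Horn ones.

A *lite concept* is a conjunctive concept without $\sqcap$ in which $\exists r$ and $\exists r^-$ are applied only to $\top$, which we omit. For a finite set $\Theta$ of Boolean formulas, a $\textit{TDL-Lite}^\iota(\Theta)$ *ontology* $\mathcal O$ is a finite set of CIs
$$D_1\sqsubseteq D_2,\qquad D_1\sqcap D_2\sqsubseteq\bot,\qquad\top\sqsubseteq\theta(D_1,\dots,D_k),$$
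with $\theta\in\Theta$ and lite $D_i$. A concept name $A_0$ is *satisfiable under* $\mathcal O$ if it is non-empty at $0$ in a trace that satisfies $\mathcal O$ at every instant. This is the satisfiability problem we consider for $\textit{TDL-Lite}^\iota(\Theta)$. An assertion that $D(a)$ holds at time $n$ is expressed by $A_0\sqsubseteq\bigcirc^n\exists u.X$, $X\sqsubseteq\{a\}$ and $X\sqsubseteq D$, with $X$ fresh.

Both undecidability results start from the counter encoding of [1, 5], in the following form.

**Lemma 1.** *Satisfiability is undecidable for formulas $(\top\sqsubseteq C_0)\wedge\Box^+\bigwedge\mathcal O$, where $\mathcal O$ is a finite set of CIs and all concepts use only concept names, one nominal $\{a\}$, Boolean connectives, $\exists u$ and $\bigcirc$. This holds for a class of such formulas whose satisfiable members have models with infinite domains.*

*Proof.* Take a two-counter machine, with a concept name $Q_i$ for each state and $R_1,R_2$ for the counters. Let $C_0=Q_0\sqcap\neg R_1\sqcap\neg R_2$. If state $i$ increments counter $k$ and goes to $j$, take
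$$Q_i\sqsubseteq\exists u.(\{a\}\sqcap\neg R_k)\sqcap\big(\bigcirc R_k\Leftrightarrow(R_k\sqcup\{a\})\big)\sqcap\bigcirc Q_j .$$
If it decrements counter $k$ and goes to $j$, or goes to $h$ on zero, take
$$Q_i\sqcap\exists u.R_k\sqsubseteq\exists u.(\{a\}\sqcap R_k)\sqcap\bigcirc Q_j,\qquad Q_i\sqcap\neg\exists u.R_k\sqsubseteq\bigcirc Q_h,$$
$$Q_i\sqsubseteq\bigcirc R_k\Leftrightarrow(R_k\sqcap\neg\{a\}).$$
In both cases, add $Q_i\sqsubseteq\bigcirc R_{3-k}\Leftrightarrow R_{3-k}$. For the halting state, add $Q_i\sqsubseteq\bot$.

By induction, if the configuration after $t$ steps from $(0,0,0)$ is $(i,n_1,n_2)$, then every model has $Q_i^{\mathcal I_t}=\Delta$ and $|R_k^{\mathcal I_t}|=n_k$. So there is no model if the machine halts. An infinite computation gives a model on any infinite domain. ∎

## 3 Motivations and examples

**Convex scenario.** Let $\mathsf{duty}$ be a non-rigid name for the doctor on duty, and $\mathsf{ward}$ a rigid name. The global CIs
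$$\{\mathsf{duty}\}\sqsubseteq\bigcirc\mathsf{Resting},\qquad\mathsf{Resting}\sqcap\{\mathsf{duty}\}\sqsubseteq\bot,\qquad\{\iota\exists\mathsf{leads}.\{\mathsf{ward}\}\}\sqsubseteq\Box\mathsf{Senior}$$
say that nobody is on duty twice in a row, and that the current head of the ward is senior ever after. The formulas $(p\,\mathcal S\,q)\to r$, $\neg\Diamond p$, $\Diamond\Box p$ and $\Box\Diamond p\to\Diamond\Box q$ are convex. With the second one, $\{\mathsf{duty}\}\sqsubseteq\neg\Diamond\{\mathsf{duty}\}$ and $\top\sqsubseteq\exists u.\{\mathsf{duty}\}$ force a single name to have infinitely many referents. The formulas $p\vee q$, $\Diamond p$, $p\,\mathcal U\,q$ and $\Box\Diamond p$ are not convex.

**Krom scenario.** Let $\mathsf{in}$ and $\mathsf{out}$ name the patients, if any, being admitted and discharged. Krom constraints can express
$$\{\mathsf{in}\}\sqsubseteq\Diamond\{\mathsf{out}\},\quad\{\mathsf{out}\}\sqsubseteq\Diamond^-\{\mathsf{in}\},\quad\{\mathsf{in}\}\sqsubseteq\Box\neg\{\mathsf{in}\},\quad\{\mathsf{out}\}\sqsubseteq\Box\neg\{\mathsf{out}\}.$$
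Then discharges never outnumber admissions, so the hospital acts as an unbounded counter. The natural zero test, $\mathsf{Closed}\sqcap\Diamond^-\{\mathsf{in}\}\sqcap\Diamond\{\mathsf{out}\}\sqsubseteq\bot$, is a ternary clause. Theorem 3 shows that this difference separates decidability from undecidability.

## 4 Reasoning with convex constraints

### 4.1 Convex specifications with equality

**Definition 2.** A *specification* consists of finite sets $P$ of unary and $G$ of nullary predicates, a first-order sentence $\psi$ and an LTL formula $\lambda$ over the atoms $P\cup G$. The sentence $\psi$ may use equality, constants and further predicates of any arity. It must be *Horn modulo $G$*: a conjunction of prenex sentences whose matrices are conjunctions of clauses, each with at most one positive literal outside $G$.

For $g\in(2^G)^\omega$, let $L_g$ be the set of words $w\in(2^P)^\omega$ such that the pointwise union of $g$ and $w$ satisfies $\lambda$ at $0$. The specification is *convex* if every $L_g$ is closed under $\cap$.

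The *letter* of an object in a structure is the set of predicates in $P$ true of it, and the object is a *holder* of that letter. A *model* of a specification is a sequence $(\mathcal I_t)_{t\in\mathbb N}$ of models of $\psi$ over one domain, such that the word of letters of every object is in $L_g$. Here $g(t)$ is the set of members of $G$ true in $\mathcal I_t$. Thus a specification stands for the monodic sentence $\Box^+\psi\wedge\forall x\,\lambda(x)$, with all symbols flexible.

Fix a convex specification. A *profile* is a triple $(\gamma,T,U)$ with $\gamma\subseteq G$, $U\subseteq T\subseteq2^P$ and $T\neq\emptyset$, such that:

**P1** $\sigma\cap\sigma'\in T\setminus U$, for all distinct $\sigma,\sigma'\in T$.

A structure *realises* the profile if its true members of $G$ are those in $\gamma$, each letter in $U$ has exactly one holder, each letter in $T\setminus U$ has at least two, and no other letter has any. A profile is *realisable* if some model of $\psi$ realises it.

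For a structure $\mathcal I$ with domain $\Delta$, let $\mathcal I^*$ be the substructure of the direct power $\mathcal I^{\mathbb N}$ formed by the periodic sequences. The letter of a sequence is the intersection of the letters of its finitely many values.

**Lemma 2.** *Let $\mathcal I\models\psi$. Then $\mathcal I^*\models\psi$, and $\mathcal I^*$ realises a profile $(\gamma,T,U)$ in which $T\setminus U$ consists of the letters of the non-constant sequences, each with infinitely many holders. If $\mathcal I$ realises a profile, then $\mathcal I^*$ realises the same one.*

*Proof.* Once the truth values of $G$ are fixed, Skolemising $\psi$ gives a universal Horn sentence. Skolem functions, applied coordinatewise, preserve periodicity. Universal Horn sentences are preserved in substructures of direct powers, so $\mathcal I^*\models\psi$.

A non-constant periodic sequence shares its set of values, and hence its letter, with infinitely many others. Interleaving two distinct periodic sequences gives a non-constant periodic sequence whose letter is the intersection of theirs. These two facts give **P1** and the description of $T\setminus U$.

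Finally, suppose that $\mathcal I$ realises $(\gamma,T,U)$. The constant sequences reproduce the holders in $\mathcal I$. The values of a non-constant sequence either share one letter, which then has two holders, or have several letters, to which **P1** applies repeatedly. In both cases the letter of the sequence is in $T\setminus U$. ∎

Given a sequence of profiles $(g(t),T_t,U_t)_{t\in\mathbb N}$, a *run* is a word $\rho\in L_g$ with $\rho(t)\in T_t$ for all $t$. An instant $t$ is *singular* for $\rho$ if $\rho(t)\in U_t$. A *quasimodel* is a sequence of realisable profiles with a set $\mathfrak R$ of runs, each having a singular instant, such that:

**M1** for all $t$ and $\sigma\in T_t\setminus U_t$, some run $\rho$ without singular instants has $\rho(t)=\sigma$;

**M2** for all $t$ and $\sigma\in U_t$, exactly one $\rho\in\mathfrak R$ has $\rho(t)=\sigma$.

**Proposition 1.** *A convex specification has a model iff it has a quasimodel.*

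*Proof.* $(\Rightarrow)$ Let $(\mathcal I_t)$ be a model. The word of an object of $(\mathcal I_t^*)$ is a finite intersection of words in $L_g$. By convexity and Lemma 2, $(\mathcal I_t^*)$ is therefore a model, and it realises a profile at each instant. The words of the non-constant sequences witness **M1**. The words of the objects that have a singular instant form a set $\mathfrak R$ satisfying **M2**.

$(\Leftarrow)$ By **M2**, $\mathfrak R$ is countable. Choose countably many runs witnessing **M1**. Let $\Delta$ consist of $\aleph_0$ copies of each of these and one copy of each run in $\mathfrak R$. At instant $t$, each letter in $U_t$ is taken once and each letter in $T_t\setminus U_t$ is taken $\aleph_0$ times.

Choose a countable model $\mathcal J_t$ of $\psi$ realising the $t$-th profile. By Lemma 2, $\mathcal J_t^*$ has exactly the same multiplicities. Transporting it to $\Delta$ along a letter-preserving bijection, for each $t$, gives a model. ∎

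The set $\mathfrak R$ may still store unboundedly many objects for later use. The next lemma removes this memory. Let $\mathfrak B$ be a nondeterministic Büchi automaton for $\lambda$, with $N=2^{O(|\lambda|)}$ states [15]. A run *crosses* $t$ if it has singular instants $s\le t<s'$.

**Lemma 3.** *If there is a quasimodel, then there is one that also satisfies:*

**M3** *every instant is crossed by at most $N$ runs in $\mathfrak R$.*

*Proof.* We keep the profiles and modify $\mathfrak R$ in stages $t=0,1,\dots$, maintaining **M2**. By **M2**, only finitely many runs in $\mathfrak R$ cross $t$.

Suppose that more than $N$ do, and choose an accepting computation of $\mathfrak B$ for each. Two of them, say those for $\rho\neq\rho'$, are in the same state after position $t$. Hence the spliced words $\rho_{\le t}\rho'_{>t}$ and $\rho'_{\le t}\rho_{>t}$ are in $L_g$.

Let $\mu=\rho\cap\rho'$. Then $\mu(s)\in T_s\setminus U_s$ for every $s$: this follows from **P1** if $\rho(s)\neq\rho'(s)$, and from **M2** otherwise. Put
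$$\rho^-=\rho_{\le t}\,\mu_{>t}=\rho\cap(\rho_{\le t}\rho'_{>t}),\qquad\rho^+=\mu_{\le t}\,\rho_{>t}=\rho\cap(\rho'_{\le t}\rho_{>t}).$$
By convexity, both are runs. The singular instants of $\rho^-$ are those of $\rho$ up to $t$, and those of $\rho^+$ are those of $\rho$ after $t$.

We *cut* $\rho$, replacing it by $\rho^-$ and $\rho^+$. This preserves **M2**, and neither new run crosses $t$. Moreover, $\rho^+$ crosses no earlier instant, and $\rho^-$ crosses one only if $\rho$ did. So finitely many cuts establish the bound at $t$ and keep it at all earlier instants.

It remains to pass to the limit. Fix $s$ and $\sigma\in U_s$. If the run through $(s,\sigma)$ is cut at a stage $t\ge s$, its place is taken by $\rho^-$. This run crosses no instant $t'\ge t$ and is never cut again. Thus the run through $(s,\sigma)$ is eventually constant. Let $\mathfrak R'$ be the set of these eventual runs. Any finitely many of them belong to $\mathfrak R$ at all sufficiently late stages, so $\mathfrak R'$ satisfies **M2** and **M3**. ∎

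**Theorem 1.** *Satisfiability is decidable for every class of convex specifications for which realisability of profiles is decidable. It is in ExpSpace if realisability is decidable in space exponential in the size of the specification. For arbitrary convex specifications, unsatisfiability is semi-decidable.*

*Proof.* We describe a nondeterministic procedure with finite memory. It stores two sets $X,Y$ of states of $\mathfrak B$ and a list $K$ of states. Initially, $X$ is the set of initial states, and $Y,K$ are empty.

In round $t$, it guesses a realisable profile $(g(t),T_t,U_t)$. It uses only transitions reading $g(t)\cup\sigma$ with $\sigma\in T_t$, and we call such a transition *plural* if $\sigma\notin U_t$. It then performs the following steps, failing if one is impossible.

1. Append at most $|U_t|$ states from $X$ to $K$. Move every entry of $K$ along a transition, so that each $\sigma\in U_t$ is read by exactly one entry.
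2. Move every state in $Y$ along a plural transition. Then, for each $\sigma\in T_t\setminus U_t$, add to $Y$ the target of a transition reading $\sigma$ from a state in $X$.
3. Transfer some entries from $K$ to $Y$, leaving at most $N$. Replace $X$ by the set of targets of all plural transitions from $X$.

A *thread* is the sequence of transitions followed by an entry from the moment it is taken from $X$. Threads that meet in $Y$ continue together. An execution is *successful* if it is infinite and every thread visits accepting states infinitely often.

**Claim.** *There is a successful execution iff there is a quasimodel.*

$(\Rightarrow)$ By the definition of $X$, each thread can be prefixed with plural transitions from an initial state, and it then reads a run. The threads started in step 2 witness **M1**. The runs of the threads started in step 1 that have a singular instant satisfy **M2**.

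$(\Leftarrow)$ Assume **M3**, by Lemma 3. Guess the profiles of the quasimodel. Keep each $\rho\in\mathfrak R$ in $K$, along an accepting computation, from its first singular instant to its last one, or forever if there is no last one. After round $t$, the entries of $K$ correspond to the runs crossing $t$, so there are at most $N$. In step 2, take the new transitions from accepting computations on runs given by **M1**.

Every state entering $Y$ then has an accepting continuation by plural transitions. Move each state of $Y$ to a successor that still has one, choosing a successor that minimises the number of steps to an accepting state along such a continuation. This number decreases until an accepting state is reached. So the execution is successful, which proves the claim.

Success is checked by the breakpoint method [16]. At each breakpoint, all current entries are marked. An entry loses its mark on reaching an accepting state, new entries are unmarked, and a merged entry is marked if one of its sources is. The next breakpoint occurs when no mark is left. An execution is successful iff it has infinitely many breakpoints.

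Memory contents and profiles have exponential size. Guessing a reachable cycle through a breakpoint therefore takes exponential space, apart from the realisability tests. With Proposition 1 and Savitch's theorem, this gives the first two statements.

For the third, there are finitely many profiles, and unrealisability is first-order unsatisfiability. Enumerate the unrealisable profiles. Initially and after each discovery, run the test with all profiles not yet refuted, and answer 'unsatisfiable' if it fails. ∎

Realising a given profile is expressible in the two-variable fragment with counting, $\mathsf C^2$, which is decidable [17].

**Corollary 1.** *Satisfiability is decidable for convex specifications in which $\psi$ is given together with an equivalent $\mathsf C^2$ sentence.*

### 4.2 The dichotomy

**Lemma 4.** *If all members of $\Theta$ are convex, then $\mathcal{TELIO}^\iota_u(\Theta)$ satisfiability is in ExpSpace.*

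*Proof.* Given $\varphi$, let $P$ contain a predicate $p_C$ for each conjunctive concept $C$ occurring in $\varphi$. Let $G$ contain $g_\alpha$ for each CI $\alpha$ and $g_C$ for each description $\iota C$. The sentence $\psi$ states that:

- $p_\top$ is universal, $p_\bot$ is empty, $p_{C\sqcap D}=p_C\cap p_D$, and $p_{\{a\}}$ has at most one element;
- $\forall x\,(p_{\exists s.C}(x)\leftrightarrow\exists y\,(s(x,y)\wedge p_C(y)))$, where $r^-(x,y)$ means $r(y,x)$ and $u(x,y)$ is omitted;
- if $g_C$ is true, then $p_C$ has at most one element and $p_{\{\iota C\}}=p_C$;
- if $g_C$ is false, then $p_C$ has two distinct elements and $p_{\{\iota C\}}$ is empty;
- $g_\alpha\leftrightarrow\forall x\,(p_C(x)\to p_D(x))$, for each plain CI $\alpha=(C\sqsubseteq D)$.

Each item can be written as a sentence that is Horn modulo $G$. The formula $\lambda$ is the conjunction of:

- $\varphi$ with each $\alpha$ replaced by $g_\alpha$;
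- $\Box^+(p_{OC}\leftrightarrow Op_C)$, for each concept $OC$ in $\varphi$ with $O\in\{\bigcirc,\bigcirc^-,\Box,\Box^-\}$;
- $\Box^+(g_\alpha\wedge p_C\to\theta(p_{C_1},\dots,p_{C_k}))$, for each constraint $\alpha=(C\sqsubseteq\theta(C_1,\dots,C_k))$.

The first conjunct depends only on $g$, the four operators $O$ commute with intersections, and each $\theta$ is convex. So the specification is convex.

A model of $\varphi$ gives a model of the specification by interpreting the new symbols as intended. Conversely, a model of the specification defines a trace in which, by induction, each $C$ has extension $p_C$. There, $g_\alpha$ is equivalent to $\alpha$ for plain CIs and implies $\alpha$ for constraints. Since constraints occur positively, the trace satisfies $\varphi$.

Suppose that $\mathcal I\models\psi$ realises $(\gamma,T,U)$. Take one object for each letter in $U$ and two for each letter in $T\setminus U$. Relate two objects by $r$ iff some holders of their letters are $r$-related in $\mathcal I$. This structure satisfies every item of $\psi$ and realises the same profile. It has at most $2^{|P|+1}$ objects, so realisability is decidable in exponential space and Theorem 1 applies. ∎

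Global role inclusions and functionality axioms are Horn and belong to $\mathsf C^2$. By Corollary 1, adding them preserves decidability.

**Lemma 5.** *Satisfiability is ExpSpace-hard for $\mathcal{TELIO}^\iota_u(\emptyset)$ and for $\textit{TDL-Lite}^\iota(\{p\wedge q\to r\})$, even with no descriptions and a single rigid name.*

*Proof.* Consider a deterministic exponential-space Turing machine and an input. Write its computation as an infinite word $c_0c_1\dots$ of configurations of length $\ell=2^n\ge2$, separators included. There is a fixed function $f$ with $c_{t+\ell}=f(c_{t-1},c_t,c_{t+1})$ for $t\ge1$.

Concept names $B_i^0,B_i^1$, for $0\le i\le n+1$, represent the bits of a counter. We write $[k]$ for the conjunction representing the value $k$. The CIs
$$B_i^0\sqcap{\textstyle\bigsqcap_{j<i}}B_j^1\sqsubseteq\bigcirc\big(B_i^1\sqcap{\textstyle\bigsqcap_{j<i}}B_j^0\big),\qquad B_j^0\sqcap B_i^b\sqsubseteq\bigcirc B_i^b\quad(j<i,\ b\in\{0,1\})$$
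increment the counter until all its bits are $1$. For all symbols $c,c',c''$, add:

**H1** $A_0\sqsubseteq I\sqcap[0]$, $\ I\sqsubseteq\bigcirc I$, and $I\sqcap[t]\sqsubseteq S_{c_t}$ for $t\le\ell$;

**H2** $S_c\sqsubseteq\exists u.(M_c\sqcap[0])$ and $M_c\sqsubseteq\bigcirc M_c$;

**H3** $M_c\sqcap[\ell+j]\sqsubseteq\exists u.(\{a\}\sqcap E_{c,j})$, for $j\in\{-1,0,1\}$;

**H4** $E_{c,1}\sqcap E_{c',0}\sqcap E_{c'',-1}\sqsubseteq S_{f(c,c',c'')}$;

**H5** $S_c\sqsubseteq\bot$, if $c$ contains the accepting state.

In **H1**, the interval of blank positions is a union of $O(n)$ bit patterns, so polynomially many CIs suffice.

Suppose that $A_0$ is non-empty at $0$ and the CIs hold globally. By induction, $S_{c_t}$ is non-empty at $t$: the messengers created by **H2** at $t-1$, $t$ and $t+1$ all deliver their symbols to the referent of $a$ at $t+\ell$. By **H5**, the machine does not accept.

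Conversely, suppose that it does not accept. Take a rigid referent for $a$, one object in $I$, and one messenger for each $t$, which carries $M_{c_t}$ and starts counting at $t$. Put $a$ in $E_{c_t,j}$ at $t+\ell+j$, and make $S_{c_t}$ universal at $t$. With no other memberships than those required by $A_0$ and the counters, this is a model.

Naming the conjunctions by fresh concept names turns these CIs into a $\textit{TDL-Lite}^\iota(\{p\wedge q\to r\})$ ontology. ∎

**Lemma 6.** *If $\theta$ is not convex, then $\mathcal{TELIO}^\iota_u(\{\theta\})$ satisfiability is undecidable, even with one name and without descriptions or inverse roles.*

*Proof.* Let $\theta(p_1,\dots,p_k)$ hold at $t_0$ in $v$ and $w$, but not in $v\cap w$. This is an LTL property of the pair $(v,w)$, so we may assume the pair ultimately periodic. Say it consists of positions $0,\dots,m$ followed by repetitions of $h,\dots,m$, where $t_0<h\le m$.

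Using fresh concept names, take the initial CI $\top\sqsubseteq N_0$ and the following global CIs, for $0\le i\le m$:

**D1** $N_i\sqsubseteq\bigcirc N_{i+1}$ for $i<m$, and $N_m\sqsubseteq\bigcirc N_h$;

**D2** $F\equiv\bigcirc F$, $\ F_v\equiv\bigcirc F_v$ and $F_w\equiv\bigcirc F_w$;

**D3** $F\sqcap N_{t_0}\sqsubseteq\theta(B_1,\dots,B_k)$;

**D4** $F\sqcap N_i\sqsubseteq B_j$, if $p_j\in v(i)\cap w(i)$;

**D5** $F\sqcap N_i\sqcap B_j\sqsubseteq F_v$ if $p_j\notin w(i)$, and $F\sqcap N_i\sqcap B_j\sqsubseteq F_w$ if $p_j\notin v(i)$.

The word over $B_1,\dots,B_k$ of an object in $F$ contains $v\cap w$ by **D4**, and differs from it by **D3**. By **D5** and **D2**, the object is always in $F_v$ or always in $F_w$. On the other hand, for any two distinct objects $d_v,d_w$, the CIs can be satisfied with $F=\{d_v,d_w\}$, $F_v=\{d_v\}$ and $F_w=\{d_w\}$: give these objects the words $v$ and $w$.

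Now take a formula from Lemma 1. Working from the inside out, replace each concept $\neg C$ by a fresh name $\overline C$. For a fresh role $r$, add the global CIs
$$C\sqcap\overline C\sqsubseteq\bot,\qquad\top\sqsubseteq\exists r.F,\qquad\exists r.F_v\sqsubseteq C,\qquad\exists r.F_w\sqsubseteq\overline C.$$
They force $\overline C$ to be the complement of $C$. Conversely, a model with an infinite domain can be extended to satisfy them, by letting $r$ send the members of $C$ to $d_v$ and all other objects to $d_w$. So satisfiability is preserved. ∎

Lemmas 4–6 give the first classification.

**Theorem 2.** *Let $\Theta$ be a finite set of LTL formulas. Then $\mathcal{TELIO}^\iota_u(\Theta)$ formula satisfiability is ExpSpace-complete if every member of $\Theta$ is convex, and undecidable otherwise.*

## 5 Reasoning in temporal *DL-Lite*

Lemma 6 uses qualified existential restrictions. Without them, a second decidable region appears.

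A *vector addition system with states* (VASS) is a finite automaton with counters over $\mathbb N$. Each transition increments one counter, decrements one, or changes none. *Reachability* asks whether the final state can be reached from the initial one, with all counters zero at both ends. This problem, equivalent to Petri net reachability, is Ackermann-complete under primitive recursive reductions [18, 19, 20].

### 5.1 From Krom ontologies to Petri nets

Let all members of $\Theta$ be Krom, and fix $\mathcal O$ and $A_0$. The existence of a model with at most two objects is an instance of propositional LTL satisfiability. We therefore consider only models with at least three objects.

Let $\mathsf{con}$ consist of $\top,\bot,A_0$, the lite concepts occurring in $\mathcal O$, and $\exists r,\exists r^-$ for each role name in $\mathcal O$. Put $n=|\mathsf{con}|$. A *literal* is $D$ or $\neg D$, for $D\in\mathsf{con}$. We regard $\mathcal O$ as a set of implications between literals, writing a unit clause $\ell$ as $\neg\ell\to\ell$. A *type* contains exactly one of $D,\neg D$, for each $D\in\mathsf{con}$, and satisfies:

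**K1** the implications of $\mathcal O$ and the unit clauses $\top$ and $\neg\bot$.

For types $\sigma,\sigma'$, we write $\sigma\rightsquigarrow\sigma'$ if the following hold for all temporal concepts in $\mathsf{con}$, where primed literals refer to $\sigma'$:

**K2** $\bigcirc D\leftrightarrow D'$, $\ (\bigcirc^-D)'\leftrightarrow D$, $\ \Box D\to D'$, $\ \Box D\to(\Box D)'$, $\ (\Box^-D)'\to D$, $\ (\Box^-D)'\to\Box^-D$;

**K3** $D'\wedge(\Box D)'\to\Box D$, and $D\wedge\Box^-D\to(\Box^-D)'$.

Only **K3** is not binary. A *path* is a $\rightsquigarrow$-path. A type is *initial* if it contains every $\Box^-D$ and no $\bigcirc^-D$ from $\mathsf{con}$. In this section, a *run* is an infinite path from an initial type such that:

**R1** for each $\Box D\in\mathsf{con}$, infinitely many of its positions contain $\neg D$ or $\Box D$.

As usual, the runs are exactly the sequences of types in which all temporal concepts are evaluated correctly.

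A *sample* is a tuple $(\sigma_1,\dots,\sigma_k)$ of types with $3\le k\le4n$ that satisfies the conditions below. Here $\#\ell$ is the number of indices $i$ with $\ell\in\sigma_i$, truncated at $2$.

**S1** $\#\{a\}\le1$;

**S2** $\#\exists r=0$ iff $\#\exists r^-=0$;

**S3** $\exists u.D\in\sigma_i$ iff $\#D>0$;

**S4** $\{\iota D\}\in\sigma_i$ iff $D\in\sigma_i$ and $\#D=1$.

Given a sequence $(\mathbf s_t)_{t\in\mathbb N}$ of samples, a literal is *plural at $t$* if $\#\ell=2$ in $\mathbf s_t$. A type is plural at $t$ if all its literals are. Since $k\ge3$, at least one of $\ell,\neg\ell$ is plural. The sequence is *coherent* if, between any two consecutive instants, each implication in **K2** and each contrapositive leads from plural literals to plural literals. The corresponding property for **K1** holds automatically.

A *slot* is a pair $(t,i)$, where $i\ge1$ is a position in $\mathbf s_t$. Its type is the $i$-th type of $\mathbf s_t$. A *Krom quasimodel* consists of a coherent sequence with $\#A_0>0$ in $\mathbf s_0$, a family of runs (repetitions allowed), and an assignment of slots to runs, such that:

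**Q1** each slot $(t,i)$ is occupied by exactly one run, which has the type of the slot at $t$;

**Q2** each run occupies some slot, and at most one slot per instant;

**Q3** a run that occupies no slot at $t$ has a plural type at $t$.

**Proposition 2.** *$A_0$ is satisfiable under $\mathcal O$ in a trace with at least three objects iff there is a Krom quasimodel.*

*Proof.* $(\Rightarrow)$ At each instant, select two instances of each literal, or all its instances if there are fewer than two. Select further objects if needed to have three. The types of the selected objects form a sample in which $\#\ell$ is the actual number of instances of $\ell$, truncated at $2$. This gives **S1**–**S4** and coherence. An object that is not selected has a plural type. Take the runs of the objects that are selected at least once.

$(\Leftarrow)$ Let the domain be the family of runs. Interpret concept names according to the types. Let $a$ denote the run, if any, whose type contains $\{a\}$. Let $r$ relate every run whose type contains $\exists r$ to every run whose type contains $\exists r^-$.

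By **Q1**–**Q3**, the number of runs containing $\ell$ at $t$, truncated at $2$, is $\#\ell$. So names are well defined, by **S1**. Conditions **S3** and **S4** also hold for plural types. Indeed, all types in a sample agree on $\exists u.D$, and a plural type contains neither $\{\iota D\}$ nor any $D$ with $\#D=1$. By induction on $D$, a run belongs to $D^{\mathcal I_t}$ iff its type at $t$ contains $D$. By **K1**, the trace satisfies $\mathcal O$. ∎

A Petri net cannot force all its tokens to move at each instant. The next lemma shows that it need not do so. Let $m$ be the number of types and $p=(m+2)!$. A type is *cyclic* if it lies on a cycle of $\rightsquigarrow$.

**Lemma 7.** *In a coherent sequence, let $\sigma$ be cyclic and plural at both $t$ and $t'$, where $t\le t'$ and $t\equiv t'\pmod p$. Then there is a path $\sigma=\sigma_t\rightsquigarrow\dots\rightsquigarrow\sigma_{t'}=\sigma$ with each $\sigma_j$ plural at $j$.*

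*Proof.* The type $\sigma$ lies on a cycle of length at most $m$, and this length divides $p$. So there is a path from $\sigma$ to $\sigma$ of length $t'-t$. Index it by $t,\dots,t'$. At each position $j$, replace every literal that is not plural at $j$ by its negation, which is plural. The endpoints do not change.

Suppose that the new sequence violates an implication $\ell_1\to\ell_2$ from **K1** or **K2**. Then it contains $\ell_1$ and $\neg\ell_2$, which are plural at their respective instants. By coherence, $\ell_2$ and $\neg\ell_1$ are plural too. So neither $\ell_1$ nor $\neg\ell_2$ was introduced by a replacement, and the old path violated the implication, a contradiction.

By **K2**, along the new sequence $\Box D$ can only change from false to true, and $\Box^-D$ only from true to false. As the endpoints coincide, both are constant. Hence **K3** holds as well. ∎

The *interleaving problem* takes two Büchi automata $\mathfrak A,\mathfrak B$. It asks whether $\mathfrak A$ accepts a word whose positions can be partitioned into infinite *classes*, each spelling a word accepted by $\mathfrak B$.

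**Lemma 8.** *The existence of a Krom quasimodel reduces in elementary time to the interleaving problem.*

*Proof.* The alphabet consists of samples, births and hops. A *birth* is a triple $(j,i,\sigma)$, where $j$ is a residue modulo $p$, $1\le i\le4n$ is a *label* and $\sigma$ is a type. A *hop* is a tuple $(j,i,\sigma_0\dots\sigma_d,i')$, with labels $0\le i,i'\le4n$ and a path $\sigma_0\dots\sigma_d$ of length $1\le d\le m+1$. The birth *ends* with $(j,i,\sigma)$. The hop *starts* with $(j,i,\sigma_0)$ and *ends* with $((j+d)\bmod p,\,i',\sigma_d)$.

The automaton $\mathfrak A$ accepts the words $\mathbf s_0x_0\mathbf s_1x_1\dots$, with each $x_t$ a finite word of births and hops, such that:

**W1** $(\mathbf s_t)$ is coherent, $\#A_0>0$ in $\mathbf s_0$, and each letter in $x_t$ has $j\equiv t\pmod p$.

**W2** For each birth in $x_t$, $(t,i)$ is a slot of type $\sigma$, which the birth *enters*. Some path of length $t$ leads from an initial type to $\sigma$ and is plural at all instants before $t$.

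**W3** For each hop in $x_t$, the type $\sigma_e$ is plural at $t+e$ for $0<e<d$. If $i=0$, then $\sigma_0$ is cyclic and plural at $t$. Otherwise $(t,i)$ is a slot of type $\sigma_0$, which the hop *leaves*. Likewise, if $i'=0$, then $\sigma_d$ is cyclic and plural at $t+d$. Otherwise $(t+d,i')$ is a slot of type $\sigma_d$, which the hop *enters*.

**W4** Each slot is entered by exactly one letter occurrence and left by exactly one.

To check this, $\mathfrak A$ counts modulo $p$, guesses $m+1$ samples ahead and records the use of their slots. It also maintains the set of types reachable as in **W2**.

The automaton $\mathfrak B$ accepts all infinite sequences of samples. It also accepts every word consisting of a birth followed by infinitely many hops, such that each hop starts with the triple with which the previous letter ends and, for each $\Box D\in\mathsf{con}$, infinitely many hops contain a type with $\neg D$ or $\Box D$. Both automata can be built in elementary time.

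**Claim.** *There is a Krom quasimodel iff $(\mathfrak A,\mathfrak B)$ is a positive instance.*

$(\Rightarrow)$ Consider a run from its first slot onwards. Call an instant a *stop* if the run occupies a slot or has a cyclic type there. Label the stop by the index of the slot, or by $0$ if there is none. The types strictly between two stops are non-cyclic, hence pairwise distinct. So there are infinitely many stops, and consecutive ones are at distance at most $m+1$.

Write a birth for the first slot and a hop for each pair of consecutive stops. Put each letter in the block $x_t$ of the instant at which it begins, births first. Only finitely many runs have occupied a slot by time $t$, so $x_t$ is finite. Conditions **W1**–**W4** follow from the definition of a Krom quasimodel. Take one class for each run and one for the samples.

$(\Leftarrow)$ Consider two consecutive letters in a class that starts with a birth. Suppose that the first ends at instant $t$ and the second lies in $x_{t'}$. Then $t'\equiv t\pmod p$. Also $t'\ge t-(m+1)>t-p$, because the second letter comes later in the word. Hence $t'\ge t$.

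We show by induction on $t$ that the hop leaving a slot $(t,i)$ immediately follows, in its class, the letter entering that slot. The predecessor of this hop enters a slot $(t'',i)$ with $t''\le t$. If $t''<t$, then by **W4** and the induction hypothesis that predecessor is immediately followed by the hop leaving $(t'',i)$, a contradiction.

Thus a gap $t<t'$ between consecutive letters occurs only at label $0$. There the common type is cyclic and plural at both $t$ and $t'$, so Lemma 7 fills the gap with plural types. Together with the prefix given by **W2**, the class now defines an infinite path from an initial type. It satisfies **R1** by the definition of $\mathfrak B$. Let this run occupy the slots entered by its letters. These lie at distinct instants, and **W2**–**W4** give **Q1**–**Q3**. ∎

The next step follows the idea of [13]. We include a proof to make the complexity explicit.

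**Lemma 9.** *The interleaving problem reduces in polynomial time to VASS reachability.*

*Proof.* A *configuration* is a state of $\mathfrak A$ with a finite multiset of tokens on the states of $\mathfrak B$. Initially there are no tokens. In one step, $\mathfrak A$ and one token make transitions on the same letter. The token may be a new one, starting from an initial state. The instance is positive iff there is an infinite computation in which $\mathfrak A$ and each token enter accepting states infinitely often.

This holds iff there are a reachable configuration $(c,\mathbf x)$ and a computation from it to some $(c,\mathbf x')$ such that:

**L1** $\mathfrak A$ and every token of $\mathbf x$ enter an accepting state during the computation;

**L2** $\mathbf x\le\mathbf x'$, and both multisets have the same support.

$(\Rightarrow)$ Divide the infinite computation into finite segments, in each of which $\mathfrak A$ and all tokens present at its start enter accepting states. By the pigeonhole principle and Dickson's lemma, two of the division points have the same state of $\mathfrak A$ and satisfy **L2**.

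$(\Leftarrow)$ Repeat the computation forever, keeping a queue of tokens for each state $q$. Each repetition uses the first $\mathbf x(q)$ tokens of this queue. Afterwards, the tokens used or created join the ends of the queues of their current states. By **L2**, there are always enough tokens, and $\mathbf x(q)\ge1$ for every non-empty queue. So each token is used infinitely often, and **L1** gives acceptance.

A VASS with counters $x_q,y_q,z_q$ checks **L1** and **L2** in three phases.

1. It simulates a computation from the initial configuration, recording the tokens in both $x$ and $y$.
2. It remembers $c$, freezes $y$ and continues. A token is transferred from $x$ to $z$ on entering an accepting state, and new tokens are counted in $z$. The phase may end when $\mathfrak A$ has entered an accepting state and is back in $c$.
3. For each $q$, it either does nothing, or decrements $y_q$ and $z_q$ together at least once and then $z_q$ alone any number of times.

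All counters can end at zero iff **L1** and **L2** hold for the simulated computation. ∎

### 5.2 From Petri nets to Krom ontologies

**Lemma 10.** *If some $\theta\in\Theta$ is not Horn, then the complement of any lite concept can be named in $\textit{TDL-Lite}^\iota(\Theta)$, and VASS reachability reduces in polynomial time to $\textit{TDL-Lite}^\iota(\Theta)$ satisfiability.*

*Proof.* Take assignments $v,w$ satisfying $\theta$ such that $v\cap w$ does not. Given $D$, let $\overline D$ be fresh. Substitute $\top$, $D$, $\overline D$ or $\bot$ for each variable, according to whether it is true in both assignments, only in $v$, only in $w$, or in neither. The resulting constraint and $D\sqcap\overline D\sqsubseteq\bot$ together say exactly that $\overline D\equiv\neg D$. We can therefore use $\neg$, $\Diamond$ and $\Diamond^-$ freely.

*Finite control.* Call a concept *uniform* if at each instant it is empty or universal. A concept name $H$ is made uniform by
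$$H\sqsubseteq\exists u.X,\quad\neg H\sqsubseteq\exists u.Y,\quad X\sqsubseteq\{c\},\quad Y\sqsubseteq\{c\},\quad X\sqcap Y\sqsubseteq\bot,$$
with $X,Y,c$ fresh. If $H$ is uniform, so are $\neg H$ and $\bigcirc H$.

Ternary clauses on uniform concepts come from the transitivity of equality. Given uniform $H_1,H_2,H_3$, take fresh symbols and the CIs $H_i\sqsubseteq\exists u.X_i$, for $i=1,2,3$, together with
$$X_1\sqsubseteq\{b\},\quad X_2\sqsubseteq\{b\},\quad X_2\sqsubseteq\{b'\},\quad X_3\sqsubseteq\{b'\},\quad X_1\sqcap X_3\sqsubseteq\bot.$$
If all three $H_i$ hold, their three witnesses coincide, which is impossible. If $H_2$ fails, the CIs can be satisfied with $b\neq b'$. If $H_1$ or $H_3$ fails, they can be satisfied with $b=b'$. So, on domains with at least two objects, they express precisely $\neg H_1\vee\neg H_2\vee\neg H_3$. With auxiliary uniform names, we can then impose any Boolean condition on uniform concepts.

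Given a VASS, assume that the only transition from its final state is a loop $e_f$ that changes no counter. Take uniform names $A_0$, $T_e$ for each transition $e$, and $\mathit{Inc}_k,\mathit{Dec}_k$ for each counter $k$. Require that at every instant:

- exactly one $T_e$ holds, and the next one belongs to a transition starting where $e$ ends;
- if $A_0$ holds, then $e$ starts in the initial state;
- $\mathit{Inc}_k$ (respectively, $\mathit{Dec}_k$) holds iff $e$ increments (decrements) counter $k$.

Add also $A_0\sqsubseteq\Diamond T_{e_f}$.

*Counters.* For each counter $k$, take:

**V1** $\mathit{Inc}_k\sqsubseteq\exists u.I_k$, $\ I_k\sqsubseteq\mathit{Inc}_k$, $\ I_k\sqsubseteq\{a_k\}$;

**V2** $\mathit{Dec}_k\sqsubseteq\exists u.J_k$, $\ J_k\sqsubseteq\mathit{Dec}_k$, $\ J_k\sqsubseteq\{a_k\}$;

**V3** $I_k\sqsubseteq\Diamond J_k$, $\ J_k\sqsubseteq\Diamond^-I_k$, $\ I_k\sqsubseteq\Box\neg I_k$, $\ J_k\sqsubseteq\Box\neg J_k$.

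A model describes a sequence of transitions from the initial state to the final loop. By **V1**, $I_k$ is a singleton at each increment of $k$ and empty otherwise. By **V2**, the same holds for $J_k$ and decrements. By **V3**, these objects define a bijection matching each increment with a later decrement. Hence the counter never becomes negative and ends at zero.

Conversely, take a computation witnessing reachability, followed by the final loop. Use the domain $\mathbb N$, let $A_0$ hold only at $0$, and let the object $j$ witness the $j$-th increment and the $j$-th decrement of each counter. This satisfies **V1**–**V3**, and the control symbols can be interpreted as described above. ∎

We now obtain the second classification.

**Theorem 3.** *Let $\Theta$ be a finite set of Boolean formulas. Concept satisfiability under $\textit{TDL-Lite}^\iota(\Theta)$ ontologies is:*

1. *in ExpSpace if all members of $\Theta$ are Horn, and ExpSpace-complete for $\Theta=\{p\wedge q\to r\}$;*
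2. *Ackermann-complete if all members are Krom and some member is not Horn;*
3. *undecidable in all other cases.*

*Proof.* (1) The problem is that of satisfying $(\top\sqsubseteq\exists u.A_0)\wedge\Box^+\bigwedge\mathcal O$, so Lemmas 4 and 5 apply.

(2) The upper bound follows from Proposition 2 and Lemmas 8 and 9, together with the separate test for models with at most two objects. The lower bound is Lemma 10.

(3) Some member is not Horn, so Lemma 10 provides complements and hence all binary clauses. Some member is not Krom. We use Schaefer's expressibility theorem [14, Theorem 3.0]: if a set of Boolean relations is contained in none of the classes of Horn, dual Horn, affine and Krom relations, then every Boolean relation is definable from it by an existentially quantified conjunction of atoms, with constants allowed.

The theorem applies, since $p\vee q$ is neither Horn nor affine, and $\neg p\vee\neg q$ is not dual Horn. Reading quantified variables as fresh concept names, we can impose any Boolean condition on lite concepts. We can thus name every subconcept of a formula from Lemma 1, and express its initial CI by $A_0\sqsubseteq\neg\exists u.\neg C_0$. ∎

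## 6 Discussion and Future Work

We have shown that non-rigid names and descriptions are compatible with decidable reasoning over infinite time, constant domains and global ontologies. In the two families studied, the outcome depends on what can be done with an unbounded stock of previously named objects. Convex constraints make such a stock unnecessary. Krom constraints in *DL-Lite* use it as a Petri net does. In all remaining cases it can also be tested for emptiness.

Roles must be allowed to vary in Theorem 2, since temporal $\mathcal{EL}$ with rigid roles is undecidable already without nominals [21].

Several questions remain open. In case (1) of Theorem 3, we have not determined the exact complexity of fragments weaker than full Horn, including the core fragment $\Theta=\emptyset$. Our Ackermann lower bound uses a past operator, so the future-only Krom fragment may be easier. Our Krom upper bound does not cover number restrictions. For ontology-mediated query answering, the data complexity of the convex logics should be determined. Finally, the logics shown decidable here provide a setting for studying the temporal referring expression existence problem raised in [1].
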